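# When Can a Negligible Family Capture a Crowd? Time-Varying Self-Confidence on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In French–DeGroot learning on a connected undirected network, a family with a negligible share of the total degree has negligible influence on the consensus. This protection can fail when the network stays fixed but the rates at which individuals revise their opinions fluctuate within a bounded factor. On some networks a suitable schedule of rates gives a negligible family asymptotically all the influence, so that the crowd inherits the family's entire bias.

We characterize these networks. We define the depth of a group, a count of the time scales on which the network mixes around it, and prove that such a capture is possible if and only if the depth of every non-negligible group diverges. The criterion holds in continuous time for every fixed amplitude of the fluctuations, and in lazy discrete time with bounded asynchrony and delays. In continuous time we also prove that the worst-case mean logarithmic loss of influence equals the depth of the population, up to factors depending only on the amplitude. Large connected planar graphs of bounded degree can always be captured. Connected vertex-transitive graphs of bounded degree can be captured exactly when their spectral gap tends to zero.

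## 1. Introduction

*Problem description and motivation.* A crowd that learns by repeated averaging is reliable only if a few of its members cannot decide the outcome. On an undirected network this appears easy to check, because the weight of each individual in the consensus is proportional to its degree. However, that formula assumes that everybody revises at the same rate. In practice, people are more receptive at some times and more self-confident at others.

Suppose that the rates vary within a factor $B$. If they depend only on time, the consensus weights do not change. If they depend only on the individual, each weight changes by a factor of at most $B$. If they depend on both, small distortions created on different time scales can multiply. This paper determines when they can multiply enough to hand the whole crowd to a negligible minority.

*Literature review.* The averaging model is due to French [12] and DeGroot [6], and its continuous-time form to Abelson [1]. Golub and Jackson [13] characterize wisdom at consensus. Bullo, Fagnani and Franci [4] study finite executions. They call a family *prominent* if it has size $o(n)$ and one-step influence of order one, and show that the absence of such families persists for any fixed number of rounds. They propose time-varying weights as a direction for further work, and this is our starting point. The effects of social power and self-confidence on accuracy are studied in [22, 5], and a time-varying rate common to all individuals appears in [7].

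Convergence under bounded asynchrony is classical [3], and the consensus weights under fixed delays are discussed in [23]. Elboim, Peres and Peretz [9] bound the variance of the consensus when all individuals have Poisson clocks of the same rate.

The closest results concern the line and the lattice. Fabes and Kenig [10] construct a one-dimensional diffusion with a time-dependent, uniformly elliptic coefficient and a singular transition probability. Capture on a ring is a discrete counterpart of their example. Alexander [2] and Gurel-Gurevich, Peres and Zeitouni [14] localize lattice random walks by controlling their holding times. We know of no earlier criterion for general networks. Ours is in the spirit of Kakutani's dichotomy [16] and of the square-function conditions of Fefferman, Kenig and Pipher [11].

*Contributions.* All networks in this paper are connected and undirected, and schedules are fixed independently of the opinions.

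First, we give a necessary and sufficient condition for a negligible family to be able to acquire influence $1-o(1)$ (Theorem 3.1). No assumption is made on degrees, weights or mixing times. The condition does not involve $B$: a network that can be captured with some bounded ratio of rates can be captured with rates that differ by one percent. The same condition governs the discrete-time model with self-weights at least $1/2$, skipped rounds and delays (Theorem 3.6).

Second, in continuous time we determine, up to constants depending on $B$, the largest mean logarithmic loss of influence that a schedule can cause on any given network (Theorem 4.1).

Third, we evaluate these criteria for equal-neighbor models in continuous time. On a vertex-transitive graph they reduce to the number $S$ of dyadic intervals that contain a Laplacian eigenvalue, and the worst schedule multiplies the variance of the average opinion by $e^{\Theta(S)}$ (Theorem 5.1). We also treat planar, Erdős–Rényi and preferential attachment graphs.

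*Paper organization.* Section 2 introduces the model and the depth. Section 3 characterizes capture, and Section 4 proves the formula for the loss of influence. Section 5 treats equal-neighbor models, and Section 6 concludes.

### 1.1. Review of notation and preliminary concepts

Let $W$ be a symmetric nonnegative matrix whose graph on $V=\{1,\dots,n\}$, $n\ge2$, is connected. As in [4], $P=\operatorname{diag}(W\mathbf 1)^{-1}W$ is a *weighted-neighbor* matrix. We include the *equal-neighbor* case, in which $W$ is binary. The stationary distribution $\pi$ is proportional to the weighted degrees, and $q_{xy}=\pi_xP_{xy}$ is symmetric.

Operations on vectors are entrywise. We write $\langle f,g\rangle=\sum_x\pi_xf_xg_x$ and $\|f\|^2=\langle f,f\rangle$. In sums over ordered pairs $(x,y)$, $\nabla f$ means $f_y-f_x$. Set
$$L=I-P,\qquad P_t=e^{-tL},\qquad \mathcal E(f,g)=\langle f,Lg\rangle=\tfrac12\sum q_{xy}\nabla f\,\nabla g,$$
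and $\mathcal E(f)=\mathcal E(f,f)$. The spectral gap $\gamma$ is the smallest positive eigenvalue of $L$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $B$.

*Spectral bands.* For $j\ge0$, let $\Pi_j$ be the spectral projection of $L$ on $(2^{-j},2^{1-j}]$. Let $S$ be the number of nonzero $\Pi_j$, and $J$ the largest index of one. For a vector $h\ge0$, define
$$\varepsilon_j(h)=\max_{|b|\le h}\|\Pi_jb\|^2 .$$
For $j\in\mathbb Z$ we also use the smoothed versions
$$Q_j(b)=\sum_{i=0}^J2^{-|i-j|}\|\Pi_ib\|^2,\qquad \delta_j(h)=\max_{|b|\le h}Q_j(b).$$
By the spectral theorem,
$$0\le m(\lambda)\le\min\{2^j\lambda,(2^j\lambda)^{-1}\}\quad\Longrightarrow\quad\langle b,m(L)b\rangle\le2Q_j(b).\tag{1.1}$$
Truncating $b$ to $[-h',h']$ gives
$$\varepsilon_j(h)\le2\varepsilon_j(h')+2\|(h-h')_+\|^2.\tag{1.2}$$
Hence any sequence of nonnegative vectors $\eta_j$ satisfies
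$$\delta_j(\eta_j)\le2\sum_{i=0}^J2^{-|i-j|}\big(\varepsilon_i(\eta_i)+\|\eta_j-\eta_i\|^2\big).\tag{1.3}$$

## 2. Capture and depth: definitions and basic results

Fix $B>1$. A *schedule* is a collection of piecewise continuous functions $a_x:[0,\infty)\to[1,B]$. Opinions evolve by
$$\dot u_x(t)=a_x(t)\sum_yP_{xy}\big(u_y(t)-u_x(t)\big).\tag{2.1}$$
A low rate corresponds to high self-confidence. Equation (2.1) also describes the expected opinions in the model of [9] when the clock of $x$ has rate $a_x(t)$.

The *influence* at time $T$ is the probability vector $\chi=\chi(T)$ defined by $\pi^\top u(T)=\chi^\top u(0)$. Its density is $\nu=\chi/\pi$. For regular graphs, $\pi^\top u$ is the arithmetic average studied in [4].

Since $\frac{d}{dt}\mathcal E(u)\le-2\gamma\mathcal E(u)$, consensus is always reached, and $\chi(\infty)$ is the vector of consensus weights. Setting $a\equiv1$ after time $T$ freezes $\chi$. Thus every influence vector attained in finite time is attained at consensus, and bounds for finite $T$ extend to $T=\infty$ by taking limits.

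**Definition 2.1** (Prominent families and capture). Consider a sequence $\{P^{[n]}\}$ of weighted-neighbor matrices. A family $F^{[n]}\subset V$ is *negligible* if $\pi(F^{[n]})\to0$. Given a schedule and a time for each $n$, a negligible family is *prominent* if $\liminf\chi(F^{[n]})>0$. The sequence is *capturable* if $\chi(F^{[n]})\to1$ for some negligible family, schedules and times.

When all degrees are comparable, negligible means of size $o(n)$. To see the link with wisdom, let the initial opinions be a true value $\mu$ plus centered noise, and give the members of $F$ a unit bias. The consensus then has bias $\chi(F)$. This tends to zero under equal rates and to one under capture. We omit the superscript $[n]$ when no confusion arises.

For $j\ge0$, define
$$K_j=\tfrac12\big(P_{2^j}+P_{B2^j}\big),\qquad D_j=\tfrac12\big(P_{2^j}-P_{B2^j}\big).$$

**Lemma 2.2** (The backward walk). *Let $X$ be the Markov chain with semigroup $P_t$. Attach to it a clock with $T_0=T$ and $dT_s/ds=-1/a_{X_s}(T_s)$, run until it reaches $0$.*

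*(i) For every solution $u$ of (2.1), $u_{X_s}(T_s)$ is a martingale. If $X_0\sim\pi$, the position of $X$ when the clock reaches $0$ has law $\chi(T)$.*

*(ii) Suppose that the position has density $f>0$ with respect to $\pi$ when the clock enters an interval of length $2^j$. For any $|b|\le f$, the schedule on that interval can be chosen so that the density on leaving it is $K_jf+D_jb$.*

*Proof.* The generator $-L-a^{-1}\partial_T$ annihilates $u$, which gives (i). As the clock runs down, the density evolves by $\dot f=-L(af)$. Put $f^{\rm slow}(r)=P_r(f+b)/2$ and $f^{\rm fast}(r)=P_{Br}(f-b)/2$. Their sum is positive and solves this equation with
$$a=\frac{f^{\rm slow}+Bf^{\rm fast}}{f^{\rm slow}+f^{\rm fast}}\in[1,B].\qquad\square$$

**Definition 2.3** (Depth). For a nonempty group $H\subset V$ and $j\in\mathbb Z$, let
$$h_j(x)=\mathbb E_x\,e^{-\tau_H/2^j},$$
where $\tau_H$ is the time at which $X$ hits $H$. The *depth* of $H$ is
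$$\Lambda(H)=\sum_{j\ge0}\varepsilon_j(h_j).$$
We set $\Lambda(\emptyset)=0$ and $\Lambda=\Lambda(V)=\sum_j\varepsilon_j(\mathbf 1)$. A sequence of groups $G^{[n]}$ is *deep* if, for every $\alpha>0$,
$$\inf\{\Lambda(H):H\subset G^{[n]},\ \pi(H)\ge\alpha\}\longrightarrow\infty .$$

The weight $h_j$ marks the individuals who hear from $H$ within time about $2^j$. The $j$-th term of $\Lambda(H)$ measures how much bounded disagreement among them can dissolve on that time scale. Depth involves neither schedules nor $B$. It increases with $H$ and is at most $S$.

**Remark 2.4** (Depth in terms of cuts). Let $p_t(A)=\mathbb P_\pi(X_0\in A,\,X_t\notin A)$. Up to absolute constant factors,
$$\Lambda\asymp\sum_{j\in\mathbb Z}\max_{A\subset V}\big(p_{2^{j+1}}(A)-p_{2^j}(A)\big).$$
Indeed, the difference equals $\frac14\langle v,(P_{2^j}-P_{2^{j+1}})v\rangle$ with $v=2\mathbf 1_A-\mathbf 1$. This form is at most a multiple of $Q_j(v)$ and, for $j\ge0$, at least a multiple of $\|\Pi_jv\|^2$. Also, $\varepsilon_j(\mathbf 1)$ is attained at a sign vector. For one fixed cut the sum telescopes, so large depth requires many cuts that are crossed on different time scales.

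**Lemma 2.5** (Properties of depth). *Let $H$ be nonempty.*

*(i) $\sum_{j\in\mathbb Z}\big(2^j\mathcal E(h_j)+\delta_j(h_j)\big)\le C\big(\Lambda(H)+\pi(H^c)\big)$.*

*(ii) If $\eta_0,\dots,\eta_J:V\to[0,1]$ all equal $1$ on $H$, then*
$$\Lambda(H)\le2\sum_{j=0}^J\big(\varepsilon_j(\eta_j)+2^j\mathcal E(\eta_j)\big).$$

*Proof.* The vector $v=1-h_j$ vanishes on $H$. Outside $H$ it is positive and satisfies $v+2^jLv=1$. If $L_0$ is the principal submatrix of $L$ on $H^c$, then
$$2^j\mathcal E(h_j)=\big\langle\mathbf 1_{H^c},\,2^jL_0(I+2^jL_0)^{-2}\mathbf 1_{H^c}\big\rangle .$$
By the spectral theorem these terms sum to at most $C\pi(H^c)$. Since $h_j$ increases with $j$, we also have $\sum_j\|h_{j+m}-h_j\|^2\le m\,\pi(H^c)$. Statement (i) now follows from (1.3).

For (ii), let $g=1-\eta_j$, and read $g^2/v$ as $0$ on $H$. On every edge, $(\nabla g)^2\ge\nabla(g^2/v)\,\nabla v$. Therefore
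$$2^j\mathcal E(\eta_j)\ge\langle g^2/v,\,2^jLv\rangle=\langle g^2/v,\,h_j\rangle\ge\|h_jg\|^2\ge\|(h_j-\eta_j)_+\|^2,$$
and (1.2) concludes the proof. $\square$

**Theorem 2.6** (Few time scales exclude prominent families). *For every schedule and time, $\|\nu\|\le e^{CS}$. In particular, $\chi(F)\le e^{CS}\sqrt{\pi(F)}$ for every $F\subset V$.*

*Proof.* Let $t=2^j$. Suppose that at some stopping time the walk has density $f$ and the clock lies in $[t,2t]$. Run the walk until the clock reads $t$, which takes time at most $Bt$. The density $O$ of its expected occupation measure satisfies $0\le O\le\int_0^{Bt}P_sf\,ds$. By Dynkin's formula, the position now has density $f-LO$.

Run the walk for a further time $t/2$. The clock then lies in $[t/2,t]$, and the new density has norm
$$\|P_{t/2}(f-LO)\|\le\big(1+Bt\,\|LP_{t/2}\|\big)\|f\|.$$
The operator norms satisfy $\sum_{j\in\mathbb Z}2^j\|LP_{2^{j-1}}\|\le CS$. Start from $f=\mathbf 1$ and iterate as $j\to-\infty$. The last assertion is the Cauchy–Schwarz inequality. $\square$

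## 3. A necessary and sufficient condition for capture

**Theorem 3.1** (Capture is equivalent to diverging depth). *Fix $B>1$ and consider the dynamics (2.1) for a sequence of weighted-neighbor matrices.*

*(i) The sequence is capturable if and only if the whole population is deep.*

*(ii) If a sequence of groups $G^{[n]}$ is deep, then there are schedules and a negligible family with $\chi(F^{[n]})\ge\pi(G^{[n]})-o(1)$.*

We first show that a group of bounded depth cannot be silenced. We follow the logarithm of a positive solution, as Moser does [21], and localize with a Doob transform, whose entropy cost is the Donsker–Varadhan functional [8].

For $\eta:V\to(0,1]$, consider the chain with jump rates $P_{xy}\eta_y/\eta_x$. Denote its generator by $-L^\eta$. It is reversible for the measure $\eta^2\pi$, with Dirichlet form
$$\mathcal E^\eta(f,g)=\tfrac12\sum q_{xy}\eta_x\eta_y\nabla f\,\nabla g .$$

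**Lemma 3.2** (Energy bound). *Let $t=2^j$, $j\in\mathbb Z$. If $|w|\le C$ and $|tL^\eta w|\le C$, then*
$$t\,\mathcal E^\eta(w)\le C\big(\delta_j(\eta)+t\,\mathcal E(\eta)\big).$$

*Proof.* Put $b=w+tL^\eta w$, $R=(I+tL)^{-1}$ and $z=Rb$. Since $R$ is stochastic, $b$, $z$ and $tLz=b-z$ are bounded by $C$. For a vector $p$, let
$$\Gamma_p=\tfrac12\sum q_{xy}\,p_x^2(\nabla z)^2.$$
We have $\nabla(p^2z)=\frac12(p_x^2+p_y^2)\nabla z+\frac12(z_x+z_y)(p_x+p_y)\nabla p$. Hence the identity $\mathcal E(z,p^2z)=\langle Lz,p^2z\rangle$ gives $\Gamma_p\le C\|p\|^2/t+C\sqrt{\Gamma_p\,\mathcal E(p)}$, so that
$$t\Gamma_p\le C\big(\|p\|^2+t\mathcal E(p)\big).\tag{3.1}$$

Take $p=\eta z-R(\eta b)$. Then $((I+tL)p)_x=-t\sum_yP_{xy}z_y\nabla\eta$. Pairing with $p$ and symmetrizing,
$$\|p\|^2+t\mathcal E(p)=-\frac t2\sum q_{xy}\nabla\eta\,(p_x\nabla z-z_x\nabla p)\le Ct\sqrt{\mathcal E(\eta)}\Big(\sqrt{\Gamma_p}+\sqrt{\mathcal E(p)}\Big).$$
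With (3.1) this yields $\mathcal E(p)\le C\mathcal E(\eta)$. By (1.1), $t\mathcal E(R(\eta b))\le C\delta_j(\eta)$. Since $\eta_x\nabla z=\nabla(\eta z)-z_y\nabla\eta$, we obtain
$$t\Gamma_\eta\le C\big(\delta_j(\eta)+t\mathcal E(\eta)\big).\tag{3.2}$$

Finally, $e=w-z$ is bounded and satisfies $(I+tL^\eta)e=t(L-L^\eta)z$. Pairing with $\eta^2e$ gives
$$\mathcal E^\eta(e)\le\sum q_{xy}\,e_x\eta_x\nabla\eta\,\nabla z\le C\big(\mathcal E(\eta)+\Gamma_\eta\big).$$
Since $\mathcal E^\eta(z)\le\Gamma_\eta$, the claim follows from (3.2). $\square$

**Lemma 3.3** (Loss on one time scale). *Let $u$ be a positive solution of (2.1), and let $\varphi_j(x)$ be the minimum of $u_x$ on $[2^j,2^{j+1}]$. For every $j\in\mathbb Z$ and $\eta:V\to(0,1]$,*
$$\langle\eta^2,\log\varphi_j\rangle\ge\langle\eta^2,\log\varphi_{j-1}\rangle-C\big(\delta_j(\eta)+2^j\mathcal E(\eta)\big).$$

*Proof.* Put $t=2^j$, $\ell=t/4$ and $\psi_s=\log P_s\varphi_{j-1}$. Start the backward walk at $x$, with its clock at a time that attains $\varphi_j(x)$. Let $\tau_0$ be the time at which the clock reads $t$. Let $\tau=\tau_0+U$, with $U$ independent and uniform on $[0,\ell]$, so that $\tau\le r:=(B+1)t$.

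For $0\le s\le\ell$, the clock at time $\tau+s$ lies in $[t/2,t]$. Lemma 2.2 and the strong Markov property give
$$\varphi_j(x)\ge\mathbb E_x\,e^{\psi_s(X_\tau)}.\tag{3.3}$$

*Change of measure.* Consider the relative entropy, on $[0,r]$, of the transformed chain with respect to $X$. Summed over starting points with weights $\eta^2\pi$, it equals
$$r\sum q_{xy}\Big(\eta_x\eta_y\log\frac{\eta_y}{\eta_x}-\eta_x\eta_y+\eta_x^2\Big)=r\,\mathcal E(\eta).$$

Start the transformed chain from $\eta^2\pi$, with $\tau$ the same function of the path and $U$. Let $tw$ be the density, with respect to $\eta^2\pi$, of its expected occupation measure before $\tau$. Let $g$ be the density of its position at $\tau$. Stationarity gives $0\le tw\le r$, and the uniform distribution of $U$ gives $0\le g\le r/\ell$. Dynkin's formula reads $g=1-tL^\eta w$. In particular, $w$ satisfies the hypotheses of Lemma 3.2.

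Apply the entropy inequality $\log\mathbb E\,e^Z\ge\mathbb E'Z-\mathrm{KL}(\mathbb P'\|\mathbb P)$ to (3.3) and sum over $x$. We obtain
$$\langle\eta^2,\log\varphi_j\rangle\ge\langle\eta^2,\psi_s\rangle-t\,\mathcal E^\eta(w,\psi_s)-r\,\mathcal E(\eta).\tag{3.4}$$

*Growth of the logarithm.* By reversibility,
$$\frac{d}{ds}\langle\eta^2,\psi_s\rangle=\sum q_{xy}\eta_x^2\big(e^{\nabla\psi_s}-1\big)=\sum q_{xy}\eta_x\eta_y\big(\cosh\nabla(\psi_s-\log\eta)-1\big)-\mathcal E(\eta).$$
Since $\cosh z-1\ge z^2/2$ and $\mathcal E^\eta(\log\eta)\le\mathcal E(\eta)$, the derivative is at least $\frac12\mathcal E^\eta(\psi_s)-2\mathcal E(\eta)$.

Average (3.4) over $s\in[0,\ell]$ with density $2(1-s/\ell)/\ell$, whose tail function is $(1-s/\ell)^2$. With $z_s=(1-s/\ell)\sqrt{\mathcal E^\eta(\psi_s)}$, this gives
$$\langle\eta^2,\log\varphi_j-\psi_0\rangle\ge\int_0^\ell\Big(\frac{z_s^2}{2}-\frac{2t}{\ell}\,z_s\sqrt{\mathcal E^\eta(w)}\Big)ds-Ct\mathcal E(\eta)\ge-\frac{2t^2}{\ell}\mathcal E^\eta(w)-Ct\mathcal E(\eta).$$
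Lemma 3.2 completes the proof. $\square$

**Lemma 3.4** (Groups of small depth retain influence). *For every nonempty $H$, every schedule and time, and every $u(0)\ge1$,*
$$\log\big(\chi^\top u(0)\big)\ge\sum_{x\in H}\pi_x\log u_x(0)-C\big(\Lambda(H)+\pi(H^c)\big).$$

*Proof.* Here $\log\varphi_j\ge0$ and $h_j\ge h_{j-1}>0$. Lemma 3.3 with $\eta=h_j$ gives
$$\langle h_j^2,\log\varphi_j\rangle\ge\langle h_{j-1}^2,\log\varphi_{j-1}\rangle-C\big(\delta_j(h_j)+2^j\mathcal E(h_j)\big).$$
If $T\in[2^j,2^{j+1}]$, the left-hand side is at most $\log(\pi^\top u(T))$ by Jensen's inequality. As $j\to-\infty$, we have $\varphi_j\to u(0)$, while $h_j\ge\mathbf 1_H$. Sum over $j$ and use Lemma 2.5(i). $\square$

For the converse we use one random sign per scale, as in a random Riesz product. The perturbation is switched off wherever the influence has already become very small or very large.

Divide the clock into consecutive intervals of lengths $2^J,2^{J-1},\dots,1$, and let $\omega_J,\dots,\omega_0$ be independent uniform signs. By Lemma 2.2(ii), a random schedule realizes
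$$f_J=\mathbf 1,\qquad f_{j-1}=K_jf_j+\omega_jD_jb_j,$$
for any $b_j$ that is determined by the previous signs and satisfies $|b_j|\le f_j$. Put
$$N_j=K_0\cdots K_j,\qquad N_{-1}=I,\qquad M_j=N_{j-1}D_j,\qquad \nu_j=N_jf_j.$$
Then
$$\nu_J=\mathbf 1,\qquad\nu_{j-1}=\nu_j+\omega_jM_jb_j,\qquad\nu_{-1}=\nu.\tag{3.5}$$
For each $x$, therefore, $\nu_j(x)$ is a nonnegative martingale as $j$ decreases.

We need the following bounds:
$$c\|\Pi_jb\|^2\le\|M_jb\|^2,\qquad\|M_jb\|^2+2^j\mathcal E(D_jb)\le CQ_j(b),\tag{3.6}$$
$$|M_jb|\le N_j|b|,\qquad\|N_jf-f\|^2\le C2^j\mathcal E(f).\tag{3.7}$$
The entrywise bound follows from $|D_jb|\le K_j|b|$. The others follow from the spectral theorem and (1.1), because $D_j$ has multiplier $\frac12(e^{-2^j\lambda}-e^{-B2^j\lambda})$ and $N_j$ has multiplier in $[e^{-B2^{j+1}\lambda},1]$.

**Lemma 3.5** (The undecided group has bounded depth). *For $\theta\in(0,1/2)$, the vectors $b_j$ can be chosen so that*
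$$H_\theta=\{x:\ 2\theta\le\nu_j(x)\le1/\theta\ \text{ for all }0\le j\le J\}$$
*satisfies $\mathbb E\,\Lambda(H_\theta)\le C(B,\theta)$.*

*Proof.* In this proof constants may depend on $\theta$, but not on an amplitude $\kappa\in(0,\theta]$ to be fixed at the end.

Choose a $(1/\theta)$-Lipschitz function $\Theta$ with values in $[0,1]$, equal to $1$ on $[2\theta,1/\theta]$ and to $0$ outside $(\theta,2/\theta)$. Put
$$\eta_j=\Theta(\nu_j),\qquad\zeta_j=\min\{\eta_j,f_j/\theta\}.$$
Let $b_j$ maximize $\|\Pi_jb\|$ subject to $|b|\le\kappa\zeta_j$. Then $|b_j|\le f_j$, as required. With sums over $0\le j\le J$, define the finite quantities
$$Z=\mathbb E\sum\varepsilon_j(\eta_j),\qquad Y=\mathbb E\sum Q_j(b_j),\qquad Y'=\mathbb E\sum\|M_jb_j\|^2 .$$
By (3.6), $Y'\le CY$.

The $K_i$ are contractions commuting with $L$, and the terms carrying different signs are orthogonal in expectation. Hence $\mathbb E\,\mathcal E(f_j)\le\sum_{i>j}\mathbb E\,\mathcal E(D_ib_i)$. Also, $\mathcal E(\eta_j)\le C\mathcal E(\nu_j)\le C\mathcal E(f_j)$. By (3.6),
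$$\mathbb E\sum2^j\big(\mathcal E(f_j)+\mathcal E(\eta_j)\big)\le CY.\tag{3.8}$$

*Bound on $Y'$.* Let $\Psi(z)=z^2$ on $[0,4/\theta]$, continued by its tangent line. This function is convex and at most $8z/\theta$. Since $|M_jb_j|\le\kappa$, the conditional mean increment of $\Psi(\nu_j)$ equals $(M_jb_j)^2$ wherever $\nu_j\le2/\theta$. Elsewhere it is nonnegative. The points with $\nu_j\le2/\theta$ therefore contribute at most $8/\theta$ to $Y'$.

At the other points $\eta_j=0$, so $|M_jb_j|\le\kappa(N_j\eta_j-\eta_j)$. By (3.7) and (3.8),
$$Y'\le C+C\kappa^2Y.\tag{3.9}$$

*Bound on $Z$.* Since $\theta\eta_j\le\nu_j$, we have $0\le\eta_j-\zeta_j\le|\nu_j-f_j|/\theta$. Moreover $\kappa^2\varepsilon_j(\zeta_j)=\|\Pi_jb_j\|^2$. Thus (1.2) and (3.6)–(3.9) give
$$Z\le C\kappa^{-2}Y'+CY\le C\kappa^{-2}+CY.\tag{3.10}$$

*Bound on $Y$.* We have $Q_j(b_j)\le\kappa^2\delta_j(\eta_j)$. For $i<j$, the martingale property gives
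$$\mathbb E\|\eta_j-\eta_i\|^2\le C\sum_{i<l\le j}\mathbb E\|M_lb_l\|^2.$$
By (1.3) and (3.10),
$$Y\le C\kappa^2(Z+Y')\le C+C\kappa^2Y.$$

Fix $\kappa=\kappa(B,\theta)$ so small that the last coefficient is at most $1/2$. Then $Y$ and $Z$ are bounded in terms of $B$ and $\theta$. Every $\eta_j$ equals $1$ on $H_\theta$, so Lemma 2.5(ii) and (3.8) prove the claim. $\square$

*Proof of Theorem 3.1.* We begin with (ii). Fix $\theta$ and use the random schedule of Lemma 3.5. Since $G$ is deep and $\Lambda(G\cap H_\theta)\le\Lambda(H_\theta)$, Markov's inequality shows that $\mathbb E\,\pi(G\cap H_\theta)\to0$.

Let $F=\{x:\nu_x>\theta^{-1/2}\}$, so that $\pi(F)\le\sqrt\theta$. The martingale $\nu_j(x)$ exceeds $1/\theta$ with probability at most $\theta$. By optional stopping, the event that it falls below $2\theta$ contributes at most $2\theta$ to $\mathbb E\nu_x$. Hence
$$\mathbb E[\nu_x;\,x\notin F]\le\theta^{-1/2}\big(\mathbb P(x\in H_\theta)+\theta\big)+2\theta.$$
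Since $\mathbb E\nu_x=1$, summing over $x\in G$ with weights $\pi_x$ gives
$$\mathbb E\,\chi(F)\ge\pi(G)-3\sqrt\theta-o(1).$$
Some choice of signs does at least as well as this mean. Letting $\theta\to0$ slowly with $n$ proves (ii). The case $G=V$ is the sufficiency in (i).

Suppose now that the population is not deep. Along a subsequence there are groups with $\pi(H)\ge\alpha>0$ and $\Lambda(H)\le M$. For any family $F$ and any $A>0$, Lemma 3.4 with $u(0)=\mathbf 1+A\mathbf 1_{F^c}$ gives
$$\log\big(1+A\chi(F^c)\big)\ge\big(\alpha-\pi(F)\big)\log(1+A)-C(M+1).\tag{3.11}$$
Capture would imply $\alpha\log(1+A)\le C(M+1)$ for every $A$, which is impossible. $\square$

### 3.1. The discrete-time model with skipped rounds and delays

Let $B\ge2$ be an integer. At round $k$, an *active* individual sets
$$u_x(k+1)=\sum_yP_{xy}\,u_y\big(k-d_{xy}(k)\big),$$
and an inactive one keeps its opinion. Here $u(k)=u(0)$ for $k<0$. A *discrete schedule* specifies the active individuals and the delays $d_{xy}(k)\in\{0,\dots,B-1\}$. Everyone must be active at least once in any $B$ consecutive rounds. Influence at a finite round and capture are defined as before.

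**Theorem 3.6** (Capture in discrete time). *Fix an integer $B\ge2$, and consider weighted-neighbor matrices with $P_{xx}\ge1/2$ for all $x$. The sequence is capturable by discrete schedules if and only if the population is deep. In that case capture needs no delays, and everyone can be active at every even round.*

*Proof. Sufficiency.* Let stage $j$ last $2^{j+1}$ rounds, during which the backward walker moves either at every round or only at even rounds. It chooses at random, according to its position at the start of the stage. This realizes the recursion for $f_j$ with
$$K_j=\tfrac12\big(P^{2^j}+P^{2^{j+1}}\big),\qquad D_j=\tfrac12\big(P^{2^j}-P^{2^{j+1}}\big).$$
The spectrum of $P$ lies in $[0,1]$. Hence (3.6) and (3.7) remain valid, except possibly for the lower bound in (3.6) when $j\le1$. These two indices add at most $2$ to $Z$, so the proof of Theorem 3.1(ii) applies.

We obtain a negligible family $F$ and a randomized strategy that ends in $F$ with probability $1-o(1)$. By backward induction, this probability is maximized by a deterministic decision to move or wait at each individual and each odd round. Such a rule is a discrete schedule.

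*Necessity.* Let $H$, $\alpha$, $M$ and $u(0)$ be as in (3.11), with $F$ negligible. Then $1\le u\le1+A$. Define $\varphi_j$ using integer times.

Let $X$ take a $P$-step at each ring of a rate-one Poisson process. At a step from $x$ to $y$, replace the clock value $T$ by $k-d_{xy}(k)$, where $k<T$ is the last active round of $x$. Until the clock falls below $2B$, each ring lowers it by between $1$ and $2B$, and $u_X(T)$ is a martingale.

For $t=2^j\ge8B$, repeat the proof of Lemma 3.3 with $\ell=t/(32B)$ and $r=3t$. Let $\tau_0$ be the smaller of $2t$ and the first time at which the clock is at most $t$. Except with probability $2e^{-ct}$, there are at least $t$ rings in $[0,2t]$ and at most $t/(8B)$ rings in $(\tau_0,\tau_0+2\ell]$. On that event the clock at time $\tau+s$ lies in $[t/2,t]$. Thus (3.3) holds with an additive error $2Ae^{-ct}$. Since $\varphi_j\ge1$, the conclusion of Lemma 3.3 holds with the same error.

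Choose $j_0=j_0(A,B)$ with $2^{j_0}\ge8B$ so that these errors sum to at most $1$ over $j>j_0$. A stationary walk visits $F$ within $2^{j_0+1}$ steps with probability $o(1)$. Hence $\chi(F)=o(1)$ up to round $2^{j_0+1}$, and
$$\langle\mathbf 1_H,\log\varphi_{j_0}\rangle\ge(\alpha-o(1))\log(1+A).$$
For later rounds, summing over $j>j_0$ as in Lemma 3.4 gives
$$\log\big(1+A\chi(F^c)\big)\ge(\alpha-o(1))\log(1+A)-C(M+1)-1,$$
with $C$ independent of $A$. This again excludes capture. $\square$

## 4. A formula for the worst-case loss of influence

We return to (2.1). A standard measure of inequality is the mean logarithmic deviation
$$\mathrm{KL}(\pi\|\chi)=\sum_x\pi_x\log\frac{\pi_x}{\chi_x}=-\langle\mathbf 1,\log\nu\rangle .$$

**Theorem 4.1** (Depth determines the worst-case loss). *For every $B>1$ there are $c,C>0$ such that, for every weighted-neighbor matrix,*
$$c\,\Lambda\ \le\ \sup\,\mathrm{KL}(\pi\|\chi)\ \le\ C\,\Lambda,$$
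*where the supremum is over all schedules and times.*

*Proof.* For the upper bound, apply Lemma 3.4 with $H=V$ and $u(0)$ a large multiple of $1/\nu$.

For the lower bound, note first that every $g>0$ and $s\ge0$ satisfy
$$\langle\mathbf 1,\,g/P_sg\rangle\le\big\langle g,\,P_{s/2}(1/P_{s/2}g)\big\rangle=1,\tag{4.1}$$
by Jensen's inequality and reversibility.

Put $k=(B+1)/(B-1)$ and choose an integer $m$ with $2^m-1\ge B(k+1)$. Some residue class of indices $j$ modulo $m$ has $\sum\varepsilon_j(\mathbf 1)\ge\Lambda/m$. Use one stage for each $j\in[0,J]$ in this class, in decreasing order.

With $t=2^j$, stage $j$ consists of a waiting phase of clock length $kt$ and then a splitting phase of clock length $t$. By default, everyone has rate $B$ in the first phase, and the second applies $K_j$. Let $\nu^*$ be the final density that would result from using the defaults from now on. Initially $\nu^*=\mathbf 1$. It suffices to show that stage $j$ can lower $\langle\mathbf 1,\log\nu^*\rangle$ by $c\,\varepsilon_j(\mathbf 1)$.

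Let $N$ be the default kernel of all later stages. By the choice of $m$, it is an average of kernels $P_s$ with $s\le t$. Let $f$ be the density after the default waiting phase. Then $\nu^*=NK_jf$. Put
$$\Delta=\langle\mathbf 1,\log\nu^*-\log f\rangle .$$

*First option.* Use rate $1$ in the waiting phase. This produces a density $g$ with $f=P_{(B+1)t}\,g$. Since $NK_j$ is an average of kernels $P_s$ with $s\le(B+1)t$, inequality (4.1) gives $\langle\mathbf 1,NK_jg/f\rangle\le1$. By Jensen's inequality, $\langle\mathbf 1,\log NK_jg\rangle\le\langle\mathbf 1,\log f\rangle$. The decrease is therefore at least $\Delta$.

*Second option.* Let $|v|\le1$ attain $\varepsilon_j(\mathbf 1)$, and use $b=\pm vf$ in the splitting phase. Then $\nu^*$ becomes $\nu^*(1\pm\rho)$, where $\rho=ND_j(vf)/\nu^*$. For one of the two signs the decrease is at least
$$-\tfrac12\langle\mathbf 1,\log(1-\rho^2)\rangle\ge\tfrac12\|\rho\|^2.$$

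*One option succeeds.* For fixed $y$, define two probability distributions on $V\times\{1,-1\}$ by
$$p(x,1)=\tfrac12(NP_t)_{yx},\qquad p(x,-1)=\tfrac12(NP_{Bt})_{yx},\qquad\tilde p(x,\omega)=p(x,\omega)f_x/\nu^*_y .$$
The means of $\omega v_x$ under $p$ and $\tilde p$ are $(ND_jv)_y$ and $\rho_y$. The $\pi$-average over $y$ of $\mathrm{KL}(p\|\tilde p)$ is $\Delta$. Pinsker's inequality therefore gives $\|\rho-ND_jv\|^2\le2\Delta$. Since the multiplier of $ND_j$ is at least $c$ on the $j$-th band,
$$c\,\varepsilon_j(\mathbf 1)\le\|ND_jv\|^2\le2\|\rho\|^2+4\Delta .$$
Hence one of the two options gives the required decrease. $\square$

## 5. Equal-neighbor models

On a network where all individuals look alike, depth can be read from the spectrum.

**Theorem 5.1** (Vertex-transitive networks). *Fix $B>1$ and consider (2.1) for the equal-neighbor matrices of connected vertex-transitive graphs.*

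*(i) Every group satisfies $\frac12\pi(H)^2S\le\Lambda(H)\le S$. Thus a sequence is capturable if and only if $S\to\infty$. If $S$ is bounded, no schedules create a prominent family.*

*(ii) For independent initial opinions with variance $\sigma^2$, the supremum over schedules and times of the variance of the average opinion lies between $e^{cS}\sigma^2/n$ and $e^{CS}\sigma^2/n$.*

*(iii) If the degree is $d$, then*
$$\tfrac17\log_2\frac1{d\gamma}\le S\le\log_2\frac1\gamma+2.$$
*Thus a sequence of bounded degree is capturable if and only if $\gamma\to0$.*

*Proof.* (i) If $\Pi_j\ne0$, let $\xi$ be an isotropic Gaussian vector in its range, with $\mathbb E\|\xi\|^2=1$. By transitivity each $\xi_x$ is standard normal, so $\mathbb E|\xi_x|\ge1/\sqrt2$. Testing with $b=\mathbf 1_H\operatorname{sign}\xi$ gives
$$\langle\mathbf 1_H,|\xi|\rangle\le\sqrt{\varepsilon_j(h_j)}\,\|\xi\|.$$
Taking expectations, $\varepsilon_j(h_j)\ge\pi(H)^2/2$. The rest follows from Theorems 3.1 and 2.6.

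(ii) The variance equals $\sigma^2\|\nu\|^2/n$, so Theorem 2.6 gives the upper bound. For the lower bound use (3.5) with $b_j=v_jf_j$, where $v_j$ attains $\varepsilon_j(\mathbf 1)$.

For fixed $x$, the map $\omega\mapsto\nu_x$ is a probability density on the cube of signs, under which $\omega_j$ has mean $(M_jv_j)_x$. Superadditivity of relative entropy with respect to a product measure and Pinsker's inequality give
$$\mathbb E\log\|\nu\|^2\ge\mathbb E\langle\nu,\log\nu\rangle\ge\tfrac12\sum_j\|M_jv_j\|^2\ge c\Lambda\ge cS/2 .$$

(iii) The upper bound is immediate. For the lower bound we show that the spectrum has no long gaps near zero, in the spirit of Li's estimate for homogeneous manifolds [17].

Let $0<\lambda\le1/(2d)$ be an eigenvalue. By transitivity, its eigenspace provides a map $\phi$ from $V$ to a Euclidean unit sphere with $L\phi=\lambda\phi$. Thus $\sum_yP_{xy}(1-\phi_x\cdot\phi_y)=\lambda$, and neighbors satisfy $\phi_x\cdot\phi_y\ge1/2$. For $\Phi=\phi\otimes\phi$ it follows that
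$$\Phi_x\cdot(L\Phi)_x=\sum_yP_{xy}\big(1-(\phi_x\cdot\phi_y)^2\big)\ge\tfrac32\lambda,$$
$$|(L\Phi)_x|=\Big|2\lambda\Phi_x-\sum_yP_{xy}\nabla\phi\otimes\nabla\phi\Big|\le4\lambda .$$
So the spectral measure of $\Phi$ is a probability measure with mean at least $3\lambda/2$ and second moment at most $16\lambda^2$.

If there were no eigenvalue in $(5\lambda/4,128\lambda]$, that mean would be at most $5\lambda/4+\lambda/8$, a contradiction. Starting from $\gamma$, we therefore reach an eigenvalue above $1/(2d)$ in steps that each change the band index by at most $7$. This gives the lower bound. $\square$

### 5.1. Prototypical networks

**Example 5.2** (Slow mixing is not the criterion). Two cliques joined by a perfect matching have nonzero eigenvalues $4/n$, $1$ and $1+4/n$. Although the relaxation time is $n/4$, no schedules create a prominent family.

The hypercube of dimension $d=\log_2n$ has nonzero eigenvalues $2k/d$, $1\le k\le d$. Its relaxation time is only $d/2$, but $S\ge\log_2d$, so it is capturable.

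Rings and tori of fixed dimension have $S\asymp\log n$. They are capturable, and a schedule can multiply their variance by a positive power of $n$.

**Example 5.3** (Random graphs). With high probability, $\gamma$ is bounded below for Erdős–Rényi graphs with edge probability $\beta\log n/n$, $\beta>1$ fixed [15]. The same holds for linear preferential attachment with a fixed number $m\ge2$ of edges per new node [20]. Hence $S$ is bounded, and Theorem 2.6 gives $\chi(F)=O(\sqrt{\pi(F)})$ simultaneously for all families, schedules and times.

**Example 5.4** (Connected planar graphs of bounded degree are capturable). We use two known facts about graphs of degree at most $d$.

- For every $\epsilon>0$, deleting at most $\epsilon n$ edges splits a planar graph into pieces of size at most $k(\epsilon,d)$ [18].
- In a connected graph, $(P_t)_{xy}\le C_d(t^{-1/2}+n^{-1})$. This is the continuous-time form of the heat kernel bound in [19].

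Fix $\alpha>0$ and $j_0\ge0$, and let $\pi(H)\ge\alpha$. Let $v$ assign independent uniform signs to the pieces. Then $\mathcal E(v)\le4\epsilon$, so we can choose $\epsilon$ to ensure that $\sum_{j<j_0}\|\Pi_jv\|^2\le\alpha^2/4$.

The vector $b=v\mathbf 1_H$ satisfies $\langle b,v\rangle\ge\alpha$. Therefore its component on the eigenvalues in $[0,2^{1-j_0}]$ has squared norm at least $\alpha^2/4$.

Its component on $[0,2^{-j_1}]$ has squared norm at most $e\langle b,P_{2^{j_1}}b\rangle$. The mean of this quantity over the signs is at most $e\,k\,C_d(2^{-j_1/2}+n^{-1})$. Hence there is $j_1=j_1(j_0,\alpha,d)$ such that, for all large $n$ and all such $H$,
$$\sum_{j=j_0}^{j_1}\varepsilon_j(h_j)\ge\alpha^2/8 .$$
Repeating the argument on successive ranges of indices shows that the population is deep, and Theorem 3.1 applies.

## 6. Conclusions

Under equal rates, the degrees determine who has influence on an undirected network. Under fluctuating rates, depth determines how far that distribution can be distorted. It gives the worst-case mean logarithmic loss up to constants, and its divergence on all non-negligible groups is exactly what allows a negligible family to capture the crowd.

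Two questions remain open. For general networks we have characterized when a negligible family can obtain almost all the influence. For a positive fraction of the influence, Theorems 2.6 and 3.1(ii) give a necessary and a sufficient condition, and we have shown that they match only in the vertex-transitive case. Also, our proofs rely on reversibility, so directed networks and link weights that vary individually will need other methods.
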